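# The Achievable Forward-Sum Regret Bounds in Asynchronous Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which regret bounds can be stated in terms of the forward gradient sum $G$ of McMahan and Streeter, a measure of delay that allows outstanding gradients to cancel. We first show that, unless the delays eventually form minibatches, every achievable horizon-independent bound in terms of the final value of $G$ is already achieved by gradient descent with constant learning rates. We then characterize bounds in terms of the running maximum of $G$ by an integral test, up to a factor of two and a delay-dependent shift. All such bounds grow at least quadratically in the comparator, so a delay of one update rules out horizon-independent parameter-free bounds of this kind. Finally, we find the dependence on the horizon that removes these restrictions. For $T$ updates with delay at most $m$, a new algorithm, `Backlash`, has regret $\tilde{\mathcal O}\big(|u|(\sqrt{G_+}+m^{3/4}T^{1/4})\big)$ against every comparator $u$. We prove that the second term is necessary, including its logarithmic factor.

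## 1 Introduction

Without delays, the sum of squared gradients supports a wide range of guarantees. AdaGrad has regret proportional to its square root [2, 3]. Parameter-free methods also adapt to the size of the comparator, at a logarithmic cost [4, 5]. With $n$ experts, the additional cost is logarithmic in $n$ [6].

McMahan and Streeter [1] introduced a counterpart of this sum for asynchronous systems. It adds to each $g_t^2$ the signed products of $g_t$ with the gradients outstanding when $g_t$ is applied. These products can cancel, so the sum can be far below its worst case. Their algorithm, `AdaptiveRevision`, exploits this, but its guarantee involves the *running maximum* of the sum and requires advance knowledge of the scale of the problem. We ask which bounds in terms of the signed sum are achievable by *any* algorithm. The answer shows that both features of their guarantee are forced.

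**Problem Setting and Notation** We use the `Reader`/`Updater` model of [1], scaled so that $|g_t|\le 1$. Gradients are indexed in the order they are applied, and $x_t$ is the coefficient before update $t$. The gradient $g_t$ is computed at $x_{r(t)}$, where $1\le r(t)\le t$ and $t-r(t)\le m$ for a known integer $m\ge1$. Its `Read` therefore sees the first $k(t)\equiv r(t)-1$ gradients. We study

$$\mathrm{Regret}(u)\equiv\sum_{t=1}^T g_t\cdot(x_{r(t)}-u).$$

Our lower bounds use linear losses. Our upper bounds extend to convex losses by linearization.

Updates $s$ and $t$ *overlap*, written $s\sim t$, if $\min(s,t)\ge r(\max(s,t))$. This means that neither `Read` sees the other gradient. Define

$$S_t\equiv\sum_{s\le t}g_s,\qquad G_t\equiv\sum_{\substack{s,s'\le t\\ s\sim s'}}g_sg_{s'},\qquad \tilde G_t\equiv\max_{0\le s\le t}G_s .$$

In the notation of [1], $G_t=G^{\mathrm{bck}}_{1:t}$ and $G_T=G^{\mathrm{fwd}}_{1:T}$. At intermediate times the forward and backward sums differ by at most $m(m+1)$. The sum can be negative, and we write $G_+\equiv\max(G_T,0)$.

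In $n$ dimensions these quantities are vectors, computed per coordinate under a common delay pattern. Products, squares and inequalities of vectors are coordinatewise, and a dot denotes the inner product.

**Achievable bounds** Fix an infinite delay pattern. Consider a bound that may depend on the pattern and on $m$, but not on $T$. We call it *achievable* if for every $T$ some algorithm guarantees it, simultaneously for all comparators. The algorithm may know $T$ and the pattern, and its prediction for $g_t$ may be any function of $t$ and $g_1,\dots,g_{k(t)}$. Bounds on expected regret are covered too, since randomized predictions can be replaced by their means.

A *straddle* is a triple of distinct updates $(a,c,b)$ with $a<b$, $a\sim c$, $c\sim b$ and $a\not\sim b$. A pattern is *unsynchronized* if it has infinitely many straddles. Every constant delay $m\ge1$ is unsynchronized. The only patterns that are not unsynchronized are those that eventually consist of minibatches (Appendix A).

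**Main results and related work** For every unsynchronized pattern we prove two characterizations.

1. Every achievable bound in terms of $(u,S_T,G_T)$ is achieved, with no loss, by gradient descent with constant per-coordinate learning rates (Theorem 2).
2. In one dimension, every achievable monotone bound $B(|u|,\tilde G_T)$ satisfies
$$\int_0^z\sup_{\rho>0}\frac{\rho^2}{4B(\rho,\zeta)}\,d\zeta\;\le\;B(0,z)\qquad\text{for all }z>0. \tag{1}$$
Conversely, if (1) holds, a variant of `AdaptiveRevision` achieves $2B(|u|,\tilde G_T+\mathcal O(m^2))$ (Theorem 5).

We then allow dependence on $T$. For any $\epsilon>0$, `Backlash` guarantees

$$\mathrm{Regret}(u)\le\epsilon+\mathcal O\Big(|u|\big(\sqrt{G_+\Lambda}+(m^3T)^{1/4}\Lambda^{3/4}+m\Lambda\big)\Big), \tag{2}$$

where $\Lambda$ is logarithmic in $|u|T/\epsilon$ (Theorem 8). For large comparators the middle term is optimal up to a constant factor, even if $G_+$ is replaced by $\tilde G_T$ (Theorem 9).

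Later work has mostly replaced the signed sum by non-negative quantities. Joulani et al. [7] and Hsieh et al. [8] handle projections and general delays using products of gradient norms. Flaspohler et al. [9] use norms of window sums, which retain cancellation within a window. The closest parameter-free results are those of van der Hoeven et al. [10], in terms of products of norms, and of Qiu et al. [11], in terms of the total delay. With constant delay, both bounds are at least of order $|u|\sqrt{mT}$ on every $\pm1$ sequence. For a typical such sequence with $T\ge m^3$, (2) is $\tilde{\mathcal O}(|u|\sqrt T)$ (Appendix B). We know of no earlier parameter-free bound in terms of the signed sum, and no earlier characterization of the bounds it permits.

Our characterizations use the link between achievable bounds, martingale inequalities and functions that are concave in certain directions, developed by Foster et al. [12]. The new observation is that a straddle forces concavity in *every* direction.

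## 2 Algorithms and Analysis

Expanding $S_t^2$ into overlapping and non-overlapping pairs gives

$$P_t\equiv S_t^2-G_t=2\sum_{s\le t}g_sS_{k(s)}. \tag{3}$$

We call $\omega=(S,P)\in\mathbb R^{2n}$ the *state*. For a budget $z\in(0,\infty]^n$, let

$$\Omega_z\equiv\{(S,P):S^2-P<z\}.$$

This is an open convex set containing the initial state $0$.

A random gradient sequence is *fair* if $\mathbb E[g_t\mid g_1,\dots,g_{k(t)}]=0$ for all $t$. On a fair sequence, every algorithm has expected loss zero.

In an unsynchronized pattern, fix an infinite sequence of straddles, each beginning more than $m$ updates after the previous one ends. This is possible because the indices of a straddle differ by at most $2m$. Our adversary uses these straddles in turn and sets all other gradients to zero. The following lemma says that it can make any mean-preserving change to the state.

**Lemma 1.** *Let $\mu$ be a finitely supported distribution on $\Omega_z$ whose mean is the current state. The gradient sequence can be continued fairly so that, almost surely after finitely many straddles, it stops in a state with distribution $\mu$. Throughout the continuation, $|g_t|\le1$ and $G_t<z$, and $(S_t,G_t)$ stays in a fixed finite set.*

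*Proof.* We first make one small step from a state $(S,P)$, using a straddle $(a,c,b)$. We have $a<c$, since otherwise $c<a<r(b)$ would contradict $c\sim b$. Let $0<\delta\le1/3$, and let $(v,w)$ be a finitely-valued mean-zero random vector with $|v|\le\delta$ and $|w|\le2\delta^2$. With an independent uniform sign $\sigma$, set

$$g_a=\sigma\delta\mathbf 1,\qquad g_b=\frac{\sigma w}{2\delta},\qquad g_c=v-g_a-g_b .$$

These are bounded by $\delta$, $\delta$ and $3\delta$. Within the straddle, the `Reads` for $a$ and $c$ see nothing, and both gradients have mean zero. The `Read` for $b$ sees only $g_a$, and $\mathbb E[g_b\mid\sigma]=0$. So the step is fair. By (3), it changes the state by

$$(v,\;2Sv+2g_ag_b)=(v,\;2Sv+w).$$

During the step, $G_t$ exceeds its initial value by at most $(5\delta)^2$. Since $w$ is free, every sufficiently small mean-zero change of state has this form, uniformly for bounded $S$.

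Now suppose $\mu$ has two atoms. The segment between them is compact in $\Omega_z$, so we can choose $\delta$ with $S^2-P+25\delta^2<z$ along it. Place a sufficiently fine finite grid on the segment, containing its endpoints and the current state. Run the nearest-neighbor martingale on this grid, using one straddle per step. It reaches an endpoint almost surely. Because the mean is preserved, its final distribution is $\mu$.

In general, write $\mu=p\,\delta_{\omega_1}+(1-p)\mu'$, where $\mu'$ has one atom fewer. Split the current state between $\omega_1$ and the mean of $\mu'$, or toss a $p$-coin if these coincide. In the second outcome, continue by induction. $\square$

Repeated two-point splitting is a standard device in Skorokhod embedding [13]. We call one application of Lemma 1 a *jump*.

Suppose a bound $B$ is achievable. Let the adversary make a bounded number of jumps, name a comparator $u$ according to their outcomes, and then send zeros. Then, at the stopping time,

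$$\mathbb E[-u\cdot S-B]\le0. \tag{4}$$

To see this, take $T$ at the end of the $N$th straddle, and use a fixed comparator if the adversary has not yet stopped. The algorithm has expected loss zero, so its guarantee gives $\mathbb E[-u\cdot S_T-B]\le0$. The integrand ranges over a finite set that does not depend on $N$. Bounded convergence as $N\to\infty$ gives (4).

**Algorithm `ConstantRate`** This algorithm starts at $x_1=\bar x$ and applies $x_{t+1}=x_t-\eta g_t$ for a fixed $\eta\in\mathbb R^n$. By (3),

$$\mathrm{Regret}(u)=(\bar x-u)\cdot S_T-\tfrac12\,\eta\cdot P_T. \tag{5}$$

For bounds in terms of the final state, no other algorithm is needed.

**Theorem 2.** *Fix an unsynchronized pattern, a budget $z\in(0,\infty]^n$, a nonempty comparator set $\mathcal U\subseteq\mathbb R^n$, and any real-valued function $B$. Suppose the bound*

$$\mathrm{Regret}(u)\le B(u,S_T,G_T)\qquad\text{for all }u\in\mathcal U$$

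*is achievable on the sequences with $\tilde G_T<z$. Then a single instance of `ConstantRate` guarantees it on those sequences, for all $T$.*

*In particular, a bound $B(u,G_T)$ is achievable on those sequences if and only if, for some $\bar x\in\mathbb R^n$ and $\eta\ge0$,*

$$B(u,G)\ge\sum_{i=1}^n\left(\frac{(u_i-\bar x_i)^2}{2\eta_i}+\frac{\eta_i}{2}G_i\right)\qquad\text{for all }u\in\mathcal U,\ G<z. \tag{6}$$

*Here $G_i$ is the $i$th coordinate of $G$, with the conventions $0/0=0$ and $c/0=\infty$ for $c>0$.*

*Proof.* On $\Omega_z$, define

$$f(S,P)\equiv\sup_{u\in\mathcal U}\{-u\cdot S-B(u,S,S^2-P)\}>-\infty .$$

Let $\hat f(\omega)$ be the supremum of $\mathbb E_\mu f$ over finitely supported $\mu$ on $\Omega_z$ with mean $\omega$. Then $\hat f\ge f$. Applying (4) to a single jump gives $\hat f(0)\le0$.

Mixing distributions shows that $\hat f(p\omega+(1-p)\omega')\ge p\hat f(\omega)+(1-p)\hat f(\omega')$ for $0<p<1$. Take $\omega'$ to be a small negative multiple of $\omega$, and choose $p$ so that the mixture is $0$. This shows that $\hat f(\omega)<\infty$. So $\hat f$ is a finite concave function on an open convex set, and it has a supergradient at $0$. Writing this supergradient as $(-\bar x,\eta/2)$, we obtain

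$$-u\cdot S-B(u,S,S^2-P)\le-\bar x\cdot S+\tfrac12\,\eta\cdot P\qquad\text{for all }u\in\mathcal U,\ (S,P)\in\Omega_z .$$

By (5), this is the claimed guarantee for `ConstantRate`.

If $B$ does not depend on $S$, substitute $P=S^2-G$ and maximize over $S$. This gives $\eta\ge0$ and (6). The same maximization in (5) proves the converse. $\square$

For example, take $n=1$, $z=\infty$ and at least two comparators. Then (6) forces $\eta>0$, so the bound grows at least *linearly* in $G_T$. No bound $K\sqrt{G_+}+C$ is achievable, however $K$ and $C$ depend on $m$. Finite budgets give a second consequence.

**Corollary 3.** *Let the comparators be the $n\ge2$ standard basis vectors, and suppose every coordinate of $\tilde G_T$ is below the same finite $z$. For every unsynchronized pattern, the smallest achievable constant bound is exactly $\sqrt{(n-1)z}$.*

*Proof.* Let $G\uparrow z\mathbf 1$ in (6) and average over the comparators. The average of $(u_i-\bar x_i)^2$ is at least $(n-1)/n^2$, so each coordinate contributes at least $\sqrt{(n-1)z}/n$. The choice $\bar x_i=1/n$, $\eta_i=\sqrt{n-1}/(n\sqrt z)$ attains the total for every comparator. $\square$

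Without delays, the same assumption permits regret $\mathcal O(\sqrt{z\log n}+\log n)$ [6]. A delay of one update therefore makes the dependence on the number of experts polynomial.

**Algorithm `FullRevision`** We now work in one dimension and allow the bound to depend on $\tilde G_T$. Let $\eta:(0,\infty)\to(0,\infty)$ be a non-increasing schedule, and let $z_0\equiv(m+1)(2m+1)$. The algorithm plays

$$x_{t+1}=-\eta_tS_t\qquad\text{where}\qquad\eta_t=\eta(\tilde G_t+z_0).$$

This is dual averaging [14]. It can also be viewed as `AdaptiveRevision` with the revision step applied to all previous gradients. It uses the same messages, since $G_t=G_{t-1}+g_t^2+2g_t(S_{t-1}-S_{k(t)})$. Appendix C proves the following guarantee.

**Lemma 4.** *For any pattern with delay at most $m$, and with $Z=\tilde G_T+z_0$, `FullRevision` has*

$$\mathrm{Regret}(u)\le\frac{u^2}{2\eta(Z)}+\frac12\int_0^Z\eta(\zeta)\,d\zeta .$$

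This is the usual trade-off for a learning-rate schedule, as in Lemma 1 of [1]. We now show that it accounts for every achievable bound.

**Theorem 5.** *Let $B:[0,\infty)^2\to(0,\infty)$ be non-decreasing in both arguments, and define*

$$\eta_B(z)\equiv\sup_{\rho>0}\frac{\rho^2}{2B(\rho,z)}.$$

A. *If $\mathrm{Regret}(u)\le B(|u|,\tilde G_T)$ for all $u\in\mathbb R$ is achievable for some unsynchronized pattern, then (1) holds. That is, $\frac12\int_0^z\eta_B\le B(0,z)$ for all $z>0$.*

B. *If (1) holds, then `FullRevision` with schedule $\eta_B$ has $\mathrm{Regret}(u)\le2B(|u|,\tilde G_T+z_0)$ for every pattern with delay at most $m$.*

*Proof.* The function $\eta_B$ is positive and non-increasing. Under (1) it is also finite on $(0,\infty)$. The two terms of Lemma 4 are then at most $B(|u|,Z)$ and $B(0,Z)$, which proves (B).

For (A), fix $z>0$, an integer $J\ge1$, and numbers $\rho_1,\dots,\rho_J>0$. Put

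$$h=\frac z{J+1},\qquad B_j=B(\rho_j,(j+1)h),\qquad s_j=\max\Big(\frac{2B_j}{\rho_j},\sqrt h\Big),\qquad p_j=\frac h{s_j^2}.$$

Stage $j$ begins with $S=0$ and $G=(j-1)h$. The adversary jumps to $G=jh$, with $S=\pm s_j$ with probability $p_j/2$ each and $S=0$ otherwise. The mean of $S$ remains $0$, and the mean of $P$ remains $p_js_j^2-jh=-(j-1)h$. So Lemma 1 applies with budget $(j+1)h$.

If $S=\pm s_j$, the adversary stops and names $u=\mp\rho_j$. In that case

$$-uS-B(|u|,\tilde G)\ge\rho_js_j-B_j\ge B_j .$$

If it completes all $J$ stages with $S=0$, it names $u=0$. With $\pi_j=\prod_{i\le j}(1-p_i)$, inequality (4) gives

$$\sum_{j=1}^J\pi_{j-1}\,p_jB_j\le\pi_J\,B(0,z).$$

The left side is positive, so $\pi_J>0$. Hence every $p_j<1$, which means $s_j=2B_j/\rho_j$. Dividing by $\pi_J\le\pi_{j-1}$ gives $\sum_j h\rho_j^2/(4B_j)\le B(0,z)$. Taking the supremum over each $\rho_j$,

$$B(0,z)\ge\frac h2\sum_{j=1}^J\eta_B((j+1)h)\ge\frac12\int_{2h}^z\eta_B .$$

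Letting $J\to\infty$ completes the proof. $\square$

Since $\eta_B(z)$ is finite, *every such achievable bound grows at least quadratically in $|u|$*, at every level $z>0$.

For AdaGrad-style bounds $B=\phi(|u|)\sqrt{\tilde G_T+c}$, letting $z\to\infty$ in (1) gives

$$\phi(\rho)\ge\frac{\rho^2}{2\phi(0)}.$$

The schedule $\eta(z)=\alpha/\sqrt z$ of [1] gives $\phi(\rho)=\alpha+\rho^2/(2\alpha)$ in Lemma 4. It therefore has the optimal coefficient of $\rho^2$ for its value of $\phi(0)$.

The three-point jumps above are those of Kolmogorov's classical strategy for unbounded variables with prescribed variances (see [15, Chapter 4]). They explain the result. Although the gradients are bounded, $\tilde G$ charges a rare large movement of $S$ only for its *expected* square.

## 3 Finite Horizons

A jump can take many updates, so a bound that depends on $T$ may escape Theorems 2 and 5. We now determine how much dependence is needed.

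**Algorithm `Backlash`** The basic component is a *bettor* that lets a tracker $Q_t$ follow $S_t$ with slack $2m$. Starting from zeros, it maintains

$$D_t=\mathrm{clip}_{[-2m,2m]}(D_{t-1}+g_t),\qquad \Delta_t=D_{t-1}+g_t-D_t,$$
$$Q_t=Q_{t-1}+\Delta_t,\qquad V_t=V_{t-1}+|\Delta_t|. \tag{7}$$

These definitions give

$$S_t=Q_t+D_t,\qquad|\Delta_t|\le|g_t|,\qquad D_t\Delta_t=2m|\Delta_t|. \tag{8}$$

The bettor's output is

$$y_t=\mathbb E_\lambda\big[\lambda\exp(\lambda Q_t-8m\lambda^2V_t)\big],\qquad\lambda\text{ uniform on }\big[-\tfrac1{8m},\tfrac1{8m}\big], \tag{9}$$

which has a closed form in terms of the error function.

The tracker is the play, or backlash, operator [16]. Accumulating gradients before moving is used for switching costs in [17], and [11] treats delay as a switching cost. The average over $\lambda$ follows [18]. What we add is a second bettor, fed the stream

$$h_t\equiv g_tD_{k(t)}/(2m)\in[-1,1].$$

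It profits whenever the tracker moves much more than $G_T$ accounts for.

---

**Algorithm 1** `Backlash`, for one coordinate, with parameter $\epsilon>0$

**Procedure `Read`:**
- Read $(x,D)$ and compute a subgradient $g$.
- Send $(g,\ D^{\mathrm{old}}\leftarrow D)$ to the `Updater`.

**Procedure `Update`$(g,D^{\mathrm{old}})$**, executed atomically, with all variables initially zero:
- Update $(D,Q,V)$ by (7) with input $g$, and compute $y$ by (9).
- Update $(D',Q',V')$ by (7) with input $gD^{\mathrm{old}}/(2m)$, and compute $y'$ by (9).
- Set $x\leftarrow-\frac\epsilon2\big(y+y'D/(2m)\big)$.

---

For any sequence $c_0,c_1,\dots,c_T$ we have

$$\Big|\sum_{t=1}^T g_t\,(c_{k(t)}-c_{t-1})\Big|\le m\sum_{j=1}^T|c_j-c_{j-1}|, \tag{10}$$

because increment $j$ contributes only to terms with $j<t\le j+m$. The next lemma, proved in Appendix C, describes a single bettor.

**Lemma 6.** *Feed a bettor any stream $g_t\in[-1,1]$. Let $W=1+\sum_tg_ty_{k(t)}$ and $A\ge1+\sum_t|g_t|$. Then $W>0$, and for every $\Lambda\ge\ln(6AW)$,*

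$$|S_T|\le2\sqrt{8mV_T\Lambda}+8m\Lambda .$$

The signed sum enters through the following inequality.

**Lemma 7.** *The first bettor satisfies $mV_T\le\frac12G_T+2m\sum_th_t$.*

*Proof.* We have $\sum_tQ_t\Delta_t\ge Q_T^2/2$. Summation by parts and (8) therefore give

$$\sum_tg_tQ_{t-1}=S_TQ_T-\sum_t(Q_t+D_t)\Delta_t\le S_TQ_T-\tfrac12Q_T^2-2mV_T\le\tfrac12S_T^2-2mV_T .$$

By (10), $\sum_tg_tQ_{k(t)}\le\frac12S_T^2-mV_T$. Now (3) yields

$$2m\sum_th_t=\tfrac12P_T-\sum_tg_tQ_{k(t)}\ge mV_T-\tfrac12G_T.\qquad\square$$

**Theorem 8.** *Let $A=1+\sum_t|g_t|\le T+1$ and $\Lambda=\ln(1+12A^2|u|/\epsilon)$. For every pattern with delay at most $m$, every $T$ and every $u\in\mathbb R$, `Backlash` has*

$$\mathrm{Regret}(u)\le\epsilon+|u|\Big(4\sqrt{G_+\Lambda}+20\,(m^3A)^{1/4}\Lambda^{3/4}+31\,m\Lambda\Big).$$

*When it is run on each coordinate of an $n$-dimensional problem, these bounds add.*

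*Proof.* Let $W$ and $W'$ be the quantities of Lemma 6 for the two bettors. The algorithm's loss is $\epsilon-\frac\epsilon2(W+W')$, so

$$\mathrm{Regret}(u)\le\epsilon-\tfrac\epsilon2(W+W')+|u||S_T|.$$

If $W+W'\ge2|u|A/\epsilon$, this is at most $\epsilon$. Otherwise, Lemma 6 applies to both bettors with the stated $\Lambda$. Since $V'_T\le A$, the second bettor gives $\sum_th_t\le2\sqrt{8mA\Lambda}+8m\Lambda$. By Lemma 7,

$$8mV_T\le4G_++91\sqrt{m^3A\Lambda}+128\,m^2\Lambda .$$

Substitute this into Lemma 6 for the first bettor, and use $\sqrt{a+b}\le\sqrt a+\sqrt b$. This bounds $|S_T|$ by the expression in parentheses. $\square$

**Lower bounds** The fourth-root term is needed for each of the two improvements separately: adapting to the comparator, and dropping the running maximum. The proof is in Appendix C.

**Theorem 9.** *Consider any algorithm for $T$ updates with constant delay $m$, that is, $r(t)=\max(1,t-m)$.*

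A. *Suppose $\mathrm{Regret}(0)\le\epsilon$ on all sequences, where $\epsilon>0$. Let $4\le\ell\le\lfloor T/(4m)\rfloor$ and $u=-\epsilon T^2e^\ell$. Then some sequence with $G_T=0$ and $\tilde G_T\le3m^2$ has*
$$\mathrm{Regret}(u)\ge\tfrac1{54}\,|u|\,(m^3T)^{1/4}\ell^{3/4}.$$

B. *Suppose $\mathrm{Regret}(\pm1)\le K\sqrt{G_+}+C$ on all sequences, where $K\ge1$ and $T\ge10^5K^4m$. Then $C=\Omega\big((m^3T)^{1/4}/K\big)$.*

When $\ell\ge\ln T$ in (A), we have $\Lambda=\Theta(\ell)$ and $m\ell\le(m^3T)^{1/4}\ell^{3/4}$. On that sequence, Theorem 8 is therefore tight up to an absolute constant. Part (B) matches Theorem 8 with $\epsilon=1$ up to logarithmic factors.

## 4 Conclusions and Future Work

Three suitably overlapping updates allow an adversary to move the forward gradient sum in either direction without giving the learner anything predictable. As a result, horizon-independent bounds in terms of this sum reduce to those of a constant learning rate or of a schedule driven by the running maximum. An additive term of order $m^{3/4}T^{1/4}$ is, up to logarithms, necessary and sufficient to remove both the running maximum and the need to know the comparator's scale.

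Our finite-horizon lower bounds are for constant delay. It would be useful to find the corresponding term for each individual pattern, especially for minibatches with a few stragglers. We also leave open the best constant in Theorem 5 and the empirical performance of `Backlash`.

## A Delay Pattern Examples

With constant delay $m$, we have $s\sim t$ exactly when $|s-t|\le m$. Every triple $(t,t+1,t+m+1)$ is then a straddle.

Suppose instead that a pattern has only finitely many straddles. Beyond some index, $\sim$ is transitive, and so it is an equivalence relation. Its classes are intervals, because $s<s'<t$ and $s\sim t$ imply $s'\sim t$. These intervals are minibatches.

For a minibatch pattern, $G_T$ is the sum of the squared batch sums. Feeding the batch sums to the undelayed algorithm of [5] gives regret $\epsilon+\tilde{\mathcal O}(|u|(\sqrt{G_T}+m))$, with no dependence on $T$. So the assumption on the pattern in Theorems 2 and 5 cannot be dropped.

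## B Comparing Parameter-Free Regret Bounds

Consider one coordinate, constant delay $m\le T/2$, and gradients in $\{-1,1\}$. We suppress logarithmic factors.

The leading term in [10] is $|u|\big(\sum_{s\sim t}|g_sg_t|\big)^{1/2}$. For a fixed comparator, the leading term in [11] is $|u|\big(T+\sum_t(t-r(t))\big)^{1/2}$. Both are $\Theta(|u|\sqrt{mT})$, whatever the signs.

Since $G_T\le(2m+1)T$, Theorem 8 is never worse than this rate. For independent uniform signs, $G_T$ has mean $T$ and variance at most $4mT$. So with probability at least $1-4m/T$ we have $G_T\le2T$, and Theorem 8 gives

$$|u|\big(\sqrt T+m^{3/4}T^{1/4}\big).$$

For $T\ge m^3$, this improves both earlier bounds by a factor of $\sqrt m$.

The results of [10, 11] have other advantages: they are dimension-free, and [11] covers moving comparators. Adding the predictions of either algorithm to those of `Backlash` gives the better of the two linear-loss guarantees, up to the other algorithm's regret against $0$ [19].

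## C Complete Analysis and Proofs

### C.1 Proof of Lemma 4

We write the algorithm as a mixture of stopped copies of gradient descent. For $0<\theta<\eta_0$, let $\tau\ge1$ be the number of indices $t\in\{0,\dots,T\}$ with $\eta_t>\theta$. Let $I_\theta=\{1\le t\le T:k(t)<\tau\}$. Since $\eta_t$ is non-increasing,

$$-\sum_tg_tx_{r(t)}=\int_0^{\eta_0}\sum_{t\in I_\theta}g_tS_{k(t)}\,d\theta .$$

The set $I_\theta$ contains $\{1,\dots,\tau-1\}$, and hence every gradient seen by any of its members. As in (3),

$$2\sum_{t\in I_\theta}g_tS_{k(t)}=\Big(\sum_{t\in I_\theta}g_t\Big)^2-\sum_{\substack{s,t\in I_\theta\\ s\sim t}}g_sg_t . \tag{11}$$

The other members of $I_\theta$ lie in $\{\tau,\dots,\tau+m\}$. Each is the larger index of at most $2m+1$ ordered overlapping pairs. So the last sum in (11) is at most $\tilde G_{\tau-1}+z_0$.

Because $\eta(\tilde G_{\tau-1}+z_0)>\theta$, this number is at most the length of $\{\zeta\in(0,Z]:\eta(\zeta)>\theta\}$. That length integrates over $\theta$ to at most $\int_0^Z\eta$.

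The square in (11) is non-negative, and it equals $S_T^2$ when $\theta<\eta_T=\eta(Z)$. Integrating over $\theta$,

$$\mathrm{Regret}(u)\le-uS_T-\tfrac12\eta(Z)S_T^2+\tfrac12\int_0^Z\eta\;\le\;\frac{u^2}{2\eta(Z)}+\tfrac12\int_0^Z\eta.\qquad\square$$

### C.2 Proof of Lemma 6

Fix $\lambda$, and put $\alpha=8m|\lambda|\le1$ and $\Phi_t=\exp(\lambda Q_t-8m\lambda^2V_t)$. Summation by parts gives

$$\sum_t(D_t-D_{t-1})\Phi_{t-1}=D_T\Phi_T-\sum_tD_t(\Phi_t-\Phi_{t-1}).$$

Using $g_t=\Delta_t+D_t-D_{t-1}$, the bound $|D_t|\le2m$, and (10), we get

$$\sum_tg_t\lambda\Phi_{k(t)}\ge\lambda D_T\Phi_T+\sum_t\Big(\lambda\Delta_t\Phi_{t-1}-\tfrac{3\alpha}8|\Phi_t-\Phi_{t-1}|\Big). \tag{12}$$

We claim that each term of the last sum is at least $\Phi_t-\Phi_{t-1}$. Let $q=\lambda\Delta_t$ and $\xi=q-\alpha|q|$, so that $|q|\le\alpha/8$ and $\Phi_t=e^\xi\Phi_{t-1}$.

If $q\ge0$, then $0\le\xi\le\alpha/8$, and

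$$\big(1+\tfrac{3\alpha}8\big)(e^\xi-1)\le\big(1+\tfrac{3\alpha}8\big)(1-\alpha)e^{\alpha/8}q\le q .$$

If $q<0$, then $|\xi|=(1+\alpha)|q|\le\alpha/4$. Using $1-e^{-x}\ge x(1-x/2)$,

$$\big(1-\tfrac{3\alpha}8\big)(1-e^\xi)\ge\big(1-\tfrac{3\alpha}8\big)\big(1-\tfrac\alpha8\big)(1+\alpha)|q|\ge\big(1-\tfrac\alpha2\big)(1+\alpha)|q|\ge|q| .$$

This proves the claim.

Let $F(\lambda)=\lambda S_T-8m\lambda^2V_T$. Since $|\lambda D_T|\le1/4$, telescoping (12) gives

$$1+\sum_tg_t\lambda\Phi_{k(t)}\ge\tfrac34\Phi_T\ge\tfrac34e^{-1/4}e^{F(\lambda)}\ge\tfrac12e^{F(\lambda)}.$$

Averaging over $\lambda$ gives $W\ge\frac12\mathbb E_\lambda e^{F(\lambda)}>0$.

On the range of $\lambda$ we have $|F'|\le3A$. Every $\lambda$ in this range is an endpoint of a subinterval of length $1/(8mA)$. This subinterval has probability $1/(2A)$, and $F\ge F(\lambda)-3/8$ on it. Hence $W>e^{F(\lambda)}/(6A)$, so $F(\lambda)<\Lambda$ throughout the range. In particular $\Lambda>0$, and

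$$|S_T|\le\Lambda/\lambda+8m\lambda V_T\qquad\text{for }0<\lambda\le1/(8m).$$

Taking $\lambda=\min\{1/(8m),\sqrt{\Lambda/(8mV_T)}\}$ proves the lemma. $\square$

### C.3 Proof of Theorem 9

Let $\kappa=\lceil m/3\rceil$. Divide the updates into $N=\lfloor T/(4m)\rfloor$ blocks of length $4m$. In each block we use three groups of $\kappa$ positions,

$$\{1,\dots,\kappa\},\qquad\{2\kappa,\dots,3\kappa-1\},\qquad\{m+\kappa+1,\dots,m+2\kappa\},$$

and we set all other gradients to zero. Since $3\kappa\le m+2$, two of these positions overlap unless one is in the first group and the other is in the last. No such first–last pair overlaps, and no groups from different blocks overlap.

Let $\sigma,\xi$ be fresh independent uniform signs, and let $0\le v\le\kappa/2$. A *$v$-block* spreads the totals

$$\sigma\kappa/4,\qquad\xi v-\sigma(1+\xi)\kappa/4,\qquad\sigma\xi\kappa/4$$

evenly over the three groups. The gradients lie in $[-1,1]$, and they are fair by the argument of Lemma 1. The block changes $S$ by $\xi v$ and $G$ by $v^2-\xi\kappa^2/8$. Within the block, $G$ exceeds its initial value by at most $(3\kappa/2)^2\le3m^2$. Let $X_j$ be the sum of the signs $\xi$ of the first $j$ such blocks.

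**Part (A).** Since $4\le\ell\le N$, there is an integer $d\equiv N\pmod2$ with $\frac12\sqrt{N\ell}\le d\le\sqrt{N\ell}\le N$. Put $\theta=d/N$, and play $N$ $v$-blocks with $v=\kappa\sqrt{\theta/8}$. After $j$ blocks,

$$S=vX_j\qquad\text{and}\qquad G=\tfrac{\kappa^2}8(j\theta-X_j).$$

Let $\mathcal E$ be the event that $X_N=d$ and $X_j\ge j\theta$ for all $j$. On $\mathcal E$ we have $G_T=0$, $\tilde G_T\le3m^2$, and

$$S_T=vd\ge\tfrac18\kappa N^{1/4}\ell^{3/4}\ge\tfrac12 .$$

The entropy lower bound for binomial coefficients gives $\Pr(X_N=d)\ge e^{-N\theta^2}/(N+1)$. Here we use that the relative entropy of a coin with bias $(1+\theta)/2$ from a fair coin is at most $\theta^2$.

Any sign sequence with $X_N=d$ has a cyclic shift in $\mathcal E$: start just after a minimizer of $X_j-j\theta$. This is the classical cycle lemma, and it gives

$$\Pr(\mathcal E)\ge\frac{e^{-\ell}}{N(N+1)}\ge\frac{8e^{-\ell}}{T^2}.$$

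The random variable $\epsilon-\mathrm{Regret}(0)$ is non-negative, and it has mean $\epsilon$ by fairness. So some sequence in $\mathcal E$ has $\mathrm{Regret}(0)\ge-\epsilon/\Pr(\mathcal E)\ge-|u|/8$. On this sequence,

$$\mathrm{Regret}(u)=\mathrm{Regret}(0)+|u|S_T\ge\tfrac34|u|S_T .$$

Substituting $\kappa\ge m/3$ and $N\ge T/(8m)$ gives the stated bound.

**Part (B).** Let $M=\lfloor N/2\rfloor$ and $d=\lfloor\sqrt M/(96K^2)\rfloor$. The assumption on $T$ ensures $1\le d\le M$.

In each of the first $d$ blocks, set all gradients of the first group to a common fresh uniform sign, and set the other gradients to zero. After these blocks, $G=d\kappa^2$. Also $\mathbb E|S|\ge\kappa\sqrt{d/3}$, by Hölder's inequality and $\mathbb ES^4\le3(\mathbb ES^2)^2$.

Next play $0$-blocks until $X_j=8d$, which is when $G=0$, or until $M$ of them have been played. Then send zeros. These blocks leave $S$ unchanged. At their endpoints $G$ is a non-negative martingale, so $\mathbb EG_T=d\kappa^2$. By the reflection principle,

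$$\Pr(G_T>0)=\Pr(-8d\le X_M<8d)\le\frac{8d}{\sqrt M}\le\frac1{12K^2},$$

where $X_M$ denotes the unstopped walk. The Cauchy–Schwarz inequality now gives $K\,\mathbb E\sqrt{G_+}\le\kappa\sqrt{d/12}$.

The sequence is fair, so the expected regret against the better of $\pm1$ is $\mathbb E|S_T|$. Therefore

$$C\ge\kappa\sqrt{d/3}-\kappa\sqrt{d/12}=\kappa\sqrt{d/12}=\Omega\big((m^3T)^{1/4}/K\big).\qquad\square$$
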